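\documentclass[a4paper,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[title]{appendix}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Rb}{R_{\mathrm{bl}}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}

\newtheorem{defi}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newenvironment{preuve}{\noindent\textbf{Proof.} }{\hfill$\Box$\medskip}

\begin{document}
\begin{frontmatter}
\title{On the minimum number of equivalent representations of functions
with dependent variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

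\begin{abstract}
Equivalent representations express a model with dependent inputs through
independent variables, so that its conditional distributions are obtained by
freezing some of these variables. For one block of $d$ dependent inputs,
$\binom{d}{\lfloor d/2\rfloor}$ representations are known to handle all the
subsets of inputs, and this number has been regarded as the minimum. In this
paper, we determine the minimum over all representations, triangular or not,
for every input distribution having the intersection and composition
properties. It is a chromatic number, and ordinary dependency models attain it.
It can be exponentially smaller than the binomial number: $1.58^d$
representations suffice for every Markov chain, and the optimal growth rate for
such chains lies between $1.485$ and $1.58$. For faithful Markov random fields,
we characterize the graphs for which the binomial number is optimal, and the
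connected graphs for which it is exponentially too large. We also prove an
exponential lower bound for all non-degenerate Gaussian copulas.
\end{abstract}

\begin{keyword}
Conditional independence \sep Dependency models \sep Dependent sensitivity
analysis \sep Markov random fields
\end{keyword}
\end{frontmatter}

\section{Introduction}
Variance-based sensitivity indices and Shapley effects (\cite{owen14}) are built
from the distributions of the outputs $f(\bX)$ given subsets $\bX_u$ of the
inputs. When the inputs are dependent, a standard strategy is to write them as a
function of independent variables by means of a dependency model (DM), such as
an inverse Rosenblatt transform (\cite{rosenblatt52,mara15,lamboni21}).
Composing $f$ with a DM gives an equivalent representation of $f$, to which the
tools designed for independent inputs apply. One representation handles only
some of the subsets $u$, and each one has to be derived or fitted. It is
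therefore natural to ask how many are needed.

The works \cite{mara15,lamboni21} use at most $d$ representations for the $d$
single inputs. The problem for all the subsets was addressed by Lamboni
(\cite{source}, Theorem 1). When the dependent inputs form independent blocks of
sizes $d_2,\ldots,d_K$, that theorem gives
\begin{equation}\label{eq:Rb}
\Rb:=\prod_{k=2}^K\binom{d_k}{\lfloor d_k/2\rfloor}
\end{equation}
as the minimum number of representations, and we know of no later improvement.
However, the minimality is obtained by i) considering only triangular DMs, and
ii) using each of them only for the initial segments of its ordering within
each block.

To see what the second restriction costs, let $(X_1,X_2,X_3,X_4)$ be a Markov
chain. Its DM for the ordering $(2,1,3,4)$ has the form
$$
X_1=r_1(X_2,Z_1);\qquad X_3=r_3(X_2,Z_3);\qquad X_4=r_4(X_3,Z_4)\,,
$$
with $X_2,Z_1,Z_3,Z_4$ independent. Freezing $(X_2,Z_1)$ conditions on
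$(X_1,X_2)$, while freezing $(X_2,Z_3)$ conditions on $(X_2,X_3)$. One DM thus
handles two pairs. Adding the orderings $(3,1,2,4)$, $(1,4,3,2)$ and $(4,2,1,3)$
covers all the subsets with four DMs, whereas $\Rb=6$.

Our first contribution removes both restrictions. For a class of distributions
that includes Gaussian copulas and positive faithful graphical models, we find
the exact minimum over all representations and for any family of subsets
(Theorem \ref{theo:main}). We deduce conditions under which (\ref{eq:Rb}) is or
is not the minimum, and we correct the count given in \cite{source} for subsets
of bounded size (Theorem \ref{theo:blocks}).

Our second contribution is the evaluation of this minimum. For a single block,
$\Rb$ has order $2^d/\sqrt d$. We show that exponentially fewer representations
suffice for every Markov random field of bounded degree, and that the domination
number of the graph decides whether such a saving exists (Theorem
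\ref{theo:graph}). For Markov chains, the base $2$ is replaced with a constant
between $1.485$ and $1.58$ (Theorem \ref{theo:chain}). In the other direction,
exponential growth cannot be avoided for any Gaussian copula (Theorem
\ref{theo:gauss}).

Our constructions use the lattice conditional independence models of Andersson
and Perlman (\cite{ap93}), which are the Markov models of transitive acyclic
digraphs (\cite{ampt95}). The Rosenblatt transform of such a model does not
depend on the topological order (\cite{akbari23,covington26}), and Lemma
\ref{lem:dm} is a version of this known fact. Markov properties have also been
used to make one triangular map sparse (\cite{spantini18}) and to minimize the
number of steps of one sampling schedule (\cite{tsui26}). These works do not
count the representations needed for all the conditional distributions. Grouping
commuting operators by graph colouring is a familiar device in quantum
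measurement (\cite{vyi20}). The combinatorial tools are credited where they are
used.

Section \ref{sec:dm} links DMs to conditional independence, and Section
\ref{sec:rep} contains the main results. Their consequence for sensitivity
indices is drawn in Section \ref{sec:sa}. Section \ref{sec:ex} treats three
analytical examples, and Section \ref{sec:con} lists what remains open.

\section*{General notation}
Let $V:=\{1,\ldots,d\}$, $\bX:=(X_1,\ldots,X_d)$ and $\bX_u:=(X_i,\,i\in u)$ for
$u\subseteq V$. For disjoint $a,b,c\subseteq V$, we write $a\ind b\,|\,c$ when
$\bX_a$ and $\bX_b$ are independent given $\bX_c$. This relation implies
$a'\ind b'\,|\,c\cup c'$ whenever $a'\subseteq a$, $b'\subseteq b$ and
$c'\subseteq(a\cup b)\setminus(a'\cup b')$, a rule that we call weak union. We
denote by $H$ the Hilbert space of square-integrable functions of $\bX$, and by
$P_u:=\esp[\,\cdot\,|\,\bX_u]$ the orthogonal projection of $H$ onto the
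functions of $\bX_u$. Finally, $\var$ is the variance-covariance, $\|\cdot\|$ is
the operator norm and $[M,N]:=MN-NM$.

\section{Dependency models and conditional independence}\label{sec:dm}
This section identifies large families of subsets that are handled by one DM.
For a permutation $\bw=(w_1,\ldots,w_d)$ of $V$, let $\pr(i)$ be the set of the
elements that precede $i$. The sets $\{w_1,\ldots,w_k\}$, $0\le k\le d$, are the
prefixes of $\bw$. Given independent uniform variables $\bZ=(Z_i,\,i\in V)$, the
DM $\bX=r_{\bw}(\bZ)$ is defined recursively by the conditional quantile
functions (\cite{ruschendorf09,source}):
\begin{equation}\label{eq:dm}
X_i=F^{\leftarrow}_{i|\pr(i)}\left(Z_i\,|\,\bX_{\pr(i)}\right),
\qquad i=w_1,\ldots,w_d\,.
\end{equation}
It exists for every distribution, with or without atoms.

\begin{defi}
Two sets $u,v\subseteq V$ are compatible if
$u\setminus v\ind v\setminus u\,|\,u\cap v$. A family is compatible if any two
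of its members are. A compatible lattice is a compatible family that contains
$\emptyset$ and $V$ and is closed under union and intersection.
\end{defi}

Equivalently, $u$ and $v$ are compatible when $P_uP_v=P_{u\cap v}$. Nested sets
are always compatible. We say that $\bw$ is adapted to a lattice $\cL$ if the
members of some maximal chain of $\cL$ are prefixes of $\bw$. Such a permutation
always exists.

\begin{lemma}\label{lem:dm}
Let $\bw$ be adapted to a compatible lattice $\cL$, and let $\bX=r_{\bw}(\bZ)$.
Then, for all $u\in\cL$ and $h\in H$,
$$
\esp[h\,|\,\bZ_u]=\esp[h\,|\,\bX_u]\quad\mbox{a.s.}
$$
Moreover, $r_{\bw}(\bZ)=r_{\bw'}(\bZ)$ a.s., where $\bw'$ lists first $u$ and
then $V\setminus u$, both in the order of $\bw$.
\end{lemma}
\begin{preuve} See Appendix \ref{app:dm}. \end{preuve}

For the converse results, we need the intersection and composition properties.

\medskip
(A1): for all $u,v\subseteq V$, a variable that is a.s. a function of $\bX_u$
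and a.s. a function of $\bX_v$ is a.s. a function of $\bX_{u\cap v}$.

\medskip
(A2): for disjoint $a,b,b',c$, the relations $a\ind b\,|\,c$ and
$a\ind b'\,|\,c$ imply $a\ind b\cup b'\,|\,c$.

\medskip
Assumption (A1) holds for product measures and depends only on the null sets.
It thus holds whenever $\bX$ has a positive density with respect to a product
measure. Assumption (A2) holds for multivariate totally positive distributions
of order two (\cite{fallat17}, Theorem 5.3), and for the distributions that are
faithful to an undirected or acyclic directed graph (\cite{ls18}). Both
assumptions hold for non-degenerate Gaussian copulas, by which we mean a
non-singular correlation matrix and continuous margins.

Two orthogonal projections commute exactly when their product is the projection
onto the intersection of their ranges. Hence, under (A1),
\begin{equation}\label{eq:comm}
u\mbox{ and }v\mbox{ are compatible}\iff[P_u,P_v]=0\,.
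\end{equation}

\begin{lemma}\label{lem:closure}
Under (A1)-(A2), every compatible family is contained in a compatible lattice.
\end{lemma}
\begin{preuve} See Appendix \ref{app:closure}. \end{preuve}

\section{Optimal representations of functions with dependent variables}
\label{sec:rep}

\subsection{Minimum number of representations}
We allow any number of independent variables, with values in any standard Borel
spaces, and any measurable map.

\begin{defi}\label{def:rep}
A representation consists of finitely many independent random elements
$\bZ=(Z_a,\,a\in\mathcal A)$ and a measurable map $r$ such that $r(\bZ)$ has the
distribution of $\bX$. We then identify $\bX$ with $r(\bZ)$. The representation
serves $u\subseteq V$ if there is $A\subseteq\mathcal A$ such that
\begin{equation}\label{eq:serve}
\esp[h\,|\,\bZ_A]=\esp[h\,|\,\bX_u]\quad\mbox{a.s., for all }h\in H\,.
\end{equation}
It serves $u$ with accuracy $\varepsilon\ge0$ if there is $A\subseteq\mathcal A$
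such that
\begin{equation}\label{eq:eps}
\big|\var\left[\esp[h\,|\,\bZ_A]\right]-\var\left[\esp[h\,|\,\bX_u]\right]\big|
\le\varepsilon\,\var[h]\quad\mbox{for all }h\in H\,.
\end{equation}
\end{defi}

For a model $f:\R^d\to\R^n$, the equivalent representation is $g:=f\circ r$.
Equation (\ref{eq:serve}) says that, for every $f$, the distribution of $g(\bZ)$
given $\bZ_A$ is that of $f(\bX)$ given $\bX_u$. As in \cite{source}, the
representations are chosen independently of $f$; one injective $f$ already
imposes (\ref{eq:serve}) in full. Equation (\ref{eq:eps}) only asks for the
first-order indices of $\bX_u$ to be correct up to $\varepsilon$.

\begin{lemma}\label{lem:comm}
If one representation serves $u$ and $v$ with accuracy $\varepsilon$, then
$\|[P_u,P_v]\|\le4\varepsilon$. Moreover, (\ref{eq:eps}) with $\varepsilon=0$ is
equivalent to (\ref{eq:serve}).
\end{lemma}
\begin{preuve} See Appendix \ref{app:comm}. \end{preuve}

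For a non-empty family $\cU$ of subsets of $V$, let $R(\cU)$ be the least number
of representations such that each $u\in\cU$ is served by one of them. We write
$R$ when $\cU$ contains all the subsets. Let $\chi(\cU)$ (resp. $\Lambda(\cU)$)
be the least number of compatible families (resp. compatible lattices) that
cover $\cU$. Thus, $\chi(\cU)$ is the chromatic number of the graph on $\cU$
whose edges are the incompatible pairs.

\begin{theorem}\label{theo:main}
Let $\cU$ be a non-empty family of subsets of $V$.

(i) For every distribution, $\Lambda(\cU)$ DMs of the form (\ref{eq:dm}) serve
all the members of $\cU$. In particular, $R(\cU)\le\Lambda(\cU)$.

(ii) Under (A1), $R(\cU)\ge\chi(\cU)$. There is $\varepsilon_0>0$, depending
only on the distribution of $\bX$, such that $\chi(\cU)$ representations are
still needed at any accuracy $\varepsilon<\varepsilon_0$.

(iii) Under (A1)-(A2),
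\begin{equation}
R(\cU)=\chi(\cU)=\Lambda(\cU)\,.
\end{equation}
\end{theorem}
\begin{preuve}
Point (i) follows from Lemma \ref{lem:dm}. For Point (ii), let $4\varepsilon_0$
be the smallest non-zero value of $\|[P_u,P_v]\|$, or $1$ if there is none. By
Lemma \ref{lem:comm} and (\ref{eq:comm}), the sets served by one representation
with accuracy $\varepsilon<\varepsilon_0$ form a compatible family. Lemma
\ref{lem:closure} gives $\Lambda(\cU)\le\chi(\cU)$, and Point (iii) follows.
\end{preuve}

Under (A1)-(A2), nothing is gained from additional latent variables or from
non-triangular maps. An optimal selection is obtained by colouring $\cU$ with
$\chi(\cU)$ colours, closing each colour class under union and intersection, and
taking an adapted permutation. Without (A2), each inequality in
$\chi(\cU)\le R(\cU)\le\Lambda(\cU)$ can be strict (see Section \ref{sec:signs}).

\subsection{Independent blocks of dependent variables}
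We now return to the setting of \cite{source}. Let $\pi_1,\ldots,\pi_K$ partition
$V$ so that $\bX_{\pi_1},\ldots,\bX_{\pi_K}$ are independent, $\bX_{\pi_1}$ has
independent components (possibly none) and $d_k:=|\pi_k|\ge2$ for $k\ge2$. We
call the block $\pi_k$ \emph{$p$-rigid} if no relation $i\ind j\,|\,c$ with
$|c|=p-1$ holds within $\pi_k$.

\begin{theorem}\label{theo:blocks}
Assume (A1) holds.

(i) Let $1\le p_k\le d_k/2$ and
$\cU_{\mathbf p}:=\{u:|u\cap\pi_k|\le p_k,\ k=2,\ldots,K\}$. Then
$$
R(\cU_{\mathbf p})\le\prod_{k=2}^K\binom{d_k}{p_k}\,,
$$
with equality if and only if $\pi_k$ is $p_k$-rigid for all $k\ge2$.

(ii) We have $R\le\Rb$, with equality if each $\pi_k$, $k\ge2$, is
$\lfloor d_k/2\rfloor$-rigid or $\lceil d_k/2\rceil$-rigid. We have $R<\Rb$ if a
relation $j\ind t\,|\,c$ holds within one of these blocks with
$|c|=\lfloor d_k/2\rfloor-1$, and $|t|=1$ for even $d_k$, $|t|=2$ for odd $d_k$.
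In particular, when all the $d_k$ are even, $R=\Rb$ if and only if each block is
$d_k/2$-rigid.
\end{theorem}
\begin{preuve} See Appendix \ref{app:blocks}. \end{preuve}

\begin{rem}
Theorem 1 (ii) of \cite{source} states the value $\max_k\binom{d_k}{p_k}$ for
$\cU_{\mathbf p}$. This is enough for the subsets that meet at most one dependent
block, but not for $\cU_{\mathbf p}$. For two independent pairs of correlated
Gaussian inputs and $p_2=p_3=1$, Theorem \ref{theo:blocks} gives four
representations rather than two.
\end{rem}

\subsection{Markov random fields}
Let $G$ be a graph on $V$. The vector $\bX$ is Markov with respect to $G$ if
$a\ind b\,|\,c$ whenever $c$ separates $a$ from $b$ in $G$. It is faithful to $G$
if the converse also holds. Call a family \emph{$G$-compatible} if $u\cap v$
separates $u\setminus v$ from $v\setminus u$ for all its members $u,v$. Let
$\rho(G)$ be the least number of such families that cover all the subsets of
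$V$.

A set is dominating if every vertex outside it has a neighbour in it. We use
$\gamma=\gamma(G)$ for the least size of a dominating set, $\Delta$ for the
maximum degree and $m$ for the number of non-isolated vertices. In $\Rb$, the
dependent blocks are the components of $G$ with at least two vertices.

\begin{theorem}\label{theo:graph}
Let $G$ be a graph on $V$.

(i) If $\bX$ is Markov with respect to $G$, then $\rho(G)$ DMs, whose orderings
depend only on $G$, serve all the subsets. If $\bX$ is faithful to $G$ and (A1)
holds, then $R=\rho(G)$.

(ii) We have $\rho(G)=\Rb$ if and only if no component $\pi_k$, $k\ge2$, can be
disconnected by deleting fewer than $\lfloor d_k/2\rfloor$ vertices.

(iii) We have $\;2^{m/2}\le\rho(G)\le\left(2^{\Delta+1}-1\right)^{d/(\Delta+1)}$.

(iv) With $D:=(3d/\gamma)\ln(3d/\gamma)$, we have
$$
2^d\left(\frac{\gamma}{2d}\right)^{\gamma}\le\rho(G)\le
2^d\exp\left(-\frac{\gamma}{3D\,2^{D}}\right).
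$$
\end{theorem}
\begin{preuve} See Appendix \ref{app:graph}. \end{preuve}

The lower bound in Point (iii) is attained by disjoint edges. Point (iv) tells
exactly when the number (\ref{eq:Rb}) is exponentially too large.

\begin{corollary}
For each $d$, let $\bX$ satisfy (A1) and be faithful to a connected graph $G_d$
on $d$ vertices. There is $c>0$ such that $R\le e^{-cd}\Rb$ for all large $d$ if
and only if $\liminf_{d\to\infty}\gamma(G_d)/d>0$.
\end{corollary}
\begin{preuve}
Here $2^d/(d+1)\le\Rb\le2^d$. If $\gamma/d$ stays away from zero, then $D$ is
bounded and the upper bound in Point (iv) applies. If $\gamma/d\to0$ along a
subsequence, the lower bound is $2^{d-o(d)}$ along it.
\end{preuve}

Having few edges is not enough for such a saving, since a star has $\gamma=1$.

\subsection{Markov chains}
Let $\rho_d$ be the value of $\rho$ for the path $1-2-\cdots-d$. By Theorem
\ref{theo:graph}, $\rho_d$ DMs suffice for every Markov chain, homogeneous or
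not. This number is necessary for non-degenerate Gaussian chains with correlated
neighbours, as they are faithful to the path (\cite{becker05}).

\begin{theorem}\label{theo:chain}
There is a constant $\lambda$ with $1.485<\lambda<1.58$ such that, for all
$d\ge1$,
\begin{equation}\label{eq:chain}
(\lambda-1)\,\lambda^d\le\rho_d\le(1+d\ln2)\,\lambda^d\,.
\end{equation}
Moreover, an explicit recursive selection gives $\rho_d\le1.58^d$ for all $d$.
\end{theorem}
\begin{preuve} See Appendix \ref{app:chain}. \end{preuve}

For $d=20$, fewer than $9\,500$ DMs are sufficient, while $\Rb=184\,756$.

\subsection{Gaussian copulas}
A Gaussian vector need not be faithful to any graph. The next result shows that
no pattern of vanishing partial correlations brings $R$ below exponential
growth.

\begin{theorem}\label{theo:gauss}
Let $\bX$ have a non-degenerate Gaussian copula, and let $m$ be the number of
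inputs that are not independent of all the others. Then $R\ge(4/3)^{m/4}$.
\end{theorem}
\begin{preuve} See Appendix \ref{app:gauss}. \end{preuve}

\section{Dependent sensitivity analysis with the selected representations}
\label{sec:sa}
Let $f(\bX)$ be square-integrable and not constant. For $g:=f\circ r_{\bw}$,
consider the first-order and total-effect covariances of the group $\bZ_u$:
\begin{equation}\label{eq:cov}
\Sigma_u:=\var\big[\esp[g(\bZ)\,|\,\bZ_u]\big];\qquad
\Sigma_u^{tot}:=\var\big[g(\bZ)-\esp[g(\bZ)\,|\,\bZ_{V\setminus u}]\big]\,.
\end{equation}
When $u$ is a prefix of $\bw$, their normalized traces and Frobenius norms are
the dependent generalized sensitivity indices (dGSIs) of $\bX_u$ defined in
\cite{source} for that DM. The smaller selections lose none of these indices.

\begin{corollary}
For each $u\in\cU$, one of the $\Lambda(\cU)$ DMs of Theorem \ref{theo:main}
coincides a.s. with a DM having $u$ as a prefix. For this DM, (\ref{eq:cov})
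gives the first-order and total dGSIs of $\bX_u$.
\end{corollary}
\begin{preuve} This is the last statement of Lemma \ref{lem:dm}. \end{preuve}

The estimators of \cite{source} can thus be used as they are. What is reduced is
the number of DMs, or of emulators of $g$, that must be built. The number of
pick-freeze model runs per index is unchanged.

\section{Analytical results}\label{sec:ex}

\subsection{Markov chain ($d=6$)}\label{sec:six}
Take a binary search tree on $V$, and call a set closed if it contains the
ancestors of its elements. Let $u,v$ be closed, $i\in u\setminus v$ and
$j\in v\setminus u$. The lowest common ancestor of $i$ and $j$ belongs to
$u\cap v$ and lies between them. The closed sets therefore form a compatible
lattice for every Markov chain.

Table \ref{tab:six} lists each of the $64$ subsets once, next to a tree in which
it is closed. Hence $\rho_6\le9$, whereas $\Rb=20$. Appendix \ref{app:chain}
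provides nine pairwise incompatible sets, so that $\rho_6=9$.

\begin{table}[htbp]
\centering
\begin{tabular}{lp{9.3cm}}
\hline
Tree & Subsets assigned to the tree\\
\hline
3(1(2),5(4,6)) & $\emptyset$, 3, 13, 35, 123, 135, 345, 356, 1235, 1345, 1356,
3456, 12345, 12356, 13456, 123456\\
4(1(3(2)),6(5)) & 4, 14, 46, 134, 146, 456, 1234, 1346, 1456, 12346\\
3(2(1),6(4(5))) & 23, 36, 236, 346, 1236, 2346, 23456\\
4(2(1,3),5(6)) & 24, 45, 124, 234, 245, 1245, 2345, 2456, 12456\\
6(1(3(2,4(5)))) & 6, 16, 136\\
1(5(4(2(3)),6)) & 1, 15, 145, 156\\
5(2(1,3(4)),6) & 5, 25, 56, 125, 235, 256, 1256, 2356\\
2(1,6(4(3,5))) & 2, 12, 26, 126, 246, 1246\\
3(1(2),4(5(6))) & 34\\
\hline
\end{tabular}
\caption{An optimal selection for a Markov chain with six inputs. Children are
given in brackets. Reading the digits of a tree from left to right gives the
ordering of its DM.}
\label{tab:six}
\end{table}

\subsection{Trigonometric copula ($d\ge2$)}
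Consider the following density of Riesz-product type on $[0,1]^d$:
$$
\prod_{j=2}^d\left[1+\tfrac12(1-2x_j)\cos\left(2^j\pi x_1\right)\right].
$$
It is smooth and positive. Each $X_j$ depends on $X_1$, so there is only one
block and $\Rb=\binom{d}{\lfloor d/2\rfloor}$. The inputs $X_2,\ldots,X_d$ are
independent given $X_1$. They are also independent unconditionally: a non-empty
product of distinct cosines above has integral zero, because a signed sum of
distinct powers of two never vanishes. Thus,
$\{u:1\in u\}\cup\{\emptyset\}$ and $\{u:1\notin u\}\cup\{V\}$ are compatible
lattices. Since $\{1\}$ and $\{2\}$ are incompatible, $R=2$ for every $d$. In
particular, Theorem \ref{theo:gauss} does not extend to all smooth copulas.

\subsection{Pairwise independent signs ($d=3$)}\label{sec:signs}
For $0<\theta<1$, let $\mathbb P(\bX=\mathbf x)=(1+\theta x_1x_2x_3)/8$ on
$\{-1,1\}^3$, and let $\cU:=\{\{1\},\{2\},\{3\}\}$. Here (A1) holds and (A2)
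fails. The inputs are pairwise independent, while $\{1\}$ and $\{2,3\}$ are
incompatible. Hence $\chi(\cU)=1$ and $\Lambda(\cU)=2$.

\begin{prop}\label{prop:signs}
If $\theta=1/2$, then $R(\cU)=1$. If $\theta^{-2}$ is not an integer, then
$R(\cU)=2$.
\end{prop}
\begin{preuve} See Appendix \ref{app:signs}. \end{preuve}

All these distributions have the same conditional independences. Therefore, no
formula based only on such relations can give $R(\cU)$ under (A1) alone.

\section{Conclusion}\label{sec:con}
We have shown that, under the intersection and composition properties, the
minimum number of equivalent representations is the chromatic number of the
incompatibility graph, and that triangular DMs are optimal among all
representations. The binomial number of \cite{source} is the minimum for rigid
blocks. It is exponentially too large for Markov chains and for connected Markov
random fields of bounded degree.

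Several questions remain. We have not found the exact value of $\lambda$,
although (\ref{eq:chain}) determines it to any precision from a finite
computation. We do not give an efficient algorithm for $\rho(G)$ on a general
graph. It would also be interesting to know whether the bound $2^{m/2}$ of
Theorem \ref{theo:graph} holds for all Gaussian copulas.

\begin{appendices}

\section{Proof of Lemma \ref{lem:dm}}\label{app:dm}
Let $\emptyset=c_0\subset\cdots\subset c_l=V$ be a maximal chain of $\cL$ made of
prefixes of $\bw$. Fix $u\in\cL$ and $i\in u$, and let $k$ be such that
$i\in b:=c_k\setminus c_{k-1}$. The set $c_{k-1}\cup(u\cap c_k)$ belongs to $\cL$
and strictly contains $c_{k-1}$. By maximality it equals $c_k$, so
$b\subseteq u$. The compatibility of $u\cap c_k$ and $c_{k-1}$ then reads
$b\ind c_{k-1}\setminus u\,|\,c_{k-1}\cap u$. As
$c_{k-1}\subseteq\pr(i)\subseteq c_k$, weak union gives
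$i\ind\pr(i)\setminus u\,|\,\pr(i)\cap u$. Equation (\ref{eq:dm}) becomes
\begin{equation}\label{eq:inu}
X_i=F^{\leftarrow}_{i|\pr(i)\cap u}\left(Z_i\,|\,\bX_{\pr(i)\cap u}\right)
\quad\mbox{a.s., for all }i\in u\,.
\end{equation}
By induction along $\bw$, $\bX_u$ is a.s. a function of $\bZ_u$. Using
(\ref{eq:dm}) for $i\notin u$, $\bX$ is a function of
$(\bX_u,\bZ_{V\setminus u})$. Since $\bZ_{V\setminus u}$ is independent of
$\bZ_u$, the variable $\esp[h\,|\,\bZ_u]$ is a function of $\bX_u$. It therefore
equals $\esp[h\,|\,\bX_u]$.

For $i\notin u$, the vector $\bX_{\pr(i)\cup u}$ is a.s. a function of
$\bZ_{\pr(i)\cup u}$, and so it is independent of $Z_i$. By (\ref{eq:dm}),
$F_{i|\pr(i)\cup u}=F_{i|\pr(i)}$ a.s. Together with (\ref{eq:inu}), this shows
that $\bX$ a.s. satisfies the recursion defining $r_{\bw'}(\bZ)$.

\section{Proof of Lemma \ref{lem:closure}}\label{app:closure}
Extend the family to a maximal compatible family $\cL$, which contains
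$\emptyset$ and $V$. Let $u,v,t\in\cL$. The projection $P_{u\cap v}=P_uP_v$
commutes with $P_t$, so $u\cap v$ is compatible with $t$ by (\ref{eq:comm}).

Next, put $s:=t\cap(u\cup v)$. Applying weak union to the compatibility of $t$
with $u$ and with $v$, we obtain
$$
t\setminus s\ind u\setminus t\,|\,s\,;\qquad
t\setminus s\ind v\setminus(t\cup u)\,|\,s\,.
$$
By (A2), $t\setminus s\ind(u\cup v)\setminus t\,|\,s$, that is, $u\cup v$ is
compatible with $t$. As $t\in\cL$ is arbitrary, maximality gives
$u\cap v\in\cL$ and $u\cup v\in\cL$.

\section{Proof of Lemma \ref{lem:comm}}\label{app:comm}
View $H$ as a closed subspace of the square-integrable functions of $\bZ$, with
orthogonal projection $E$. Let $Q_A:=\esp[\,\cdot\,|\,\bZ_A]$. By independence,
$Q_AQ_B=Q_{A\cap B}=Q_BQ_A$. Define on $H$ the operators $M_A:=EQ_A$ and
$N_A:=(\mathrm{Id}-E)Q_A$. Then $M_A$ is self-adjoint,
$0\le M_A\le\mathrm{Id}$, and
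\begin{equation}\label{eq:MN}
M_{A\cap B}=M_AM_B+N_A^*N_B\,.
\end{equation}

Suppose that $A$ and $B$ satisfy (\ref{eq:eps}) for $u$ and $v$, respectively.
The difference of the variances in (\ref{eq:eps}) is
$\langle h,(M_A-P_u)h\rangle$, so $\|M_A-P_u\|\le\varepsilon$. The spectrum of
$M_A$ thus lies in $[0,1]$, within distance $\varepsilon$ of $\{0,1\}$. Taking
$B=A$ in (\ref{eq:MN}) gives
$$
\|N_A\|^2=\|M_A-M_A^2\|\le\varepsilon\,.
$$
If $\varepsilon=0$, then $M_A=P_u$ and $N_A=0$, which is (\ref{eq:serve}). The
converse is clear.

In general, the left-hand side of (\ref{eq:MN}) is symmetric in $A,B$. Hence
$\|[M_A,M_B]\|\le2\|N_A\|\,\|N_B\|\le2\varepsilon$. For $0\le M\le\mathrm{Id}$
and any bounded $T$, we have
$\|[T,M]\|=\|[T,M-\frac12\mathrm{Id}]\|\le\|T\|$. The bound $4\varepsilon$ now
follows from
$$
[P_u,P_v]=[M_A,M_B]+[P_u-M_A,P_v]+[M_A,P_v-M_B]\,.
$$

\section{Proof of Theorem \ref{theo:blocks}}\label{app:blocks}
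The blocks are independent, so $P_u$ is the tensor product of the projections
associated with the sets $u\cap\pi_k$. Thus, $u$ and $v$ are compatible if and
only if their traces on every block are. Products of compatible lattices are
then compatible lattices, and products of pairwise incompatible families are
pairwise incompatible. All the subsets of $\pi_1$ form one compatible lattice.
By Points (i)-(ii) of Theorem \ref{theo:main}, it suffices to exhibit such
lattices and families for one block $\pi$ of size $l\ge2$.

\emph{Lower bounds.} Let $u\neq v$ be compatible subsets of $\pi$ of size $p$.
Choose $i\in u\setminus v$ and $j\in v\setminus u$. Weak union gives
$i\ind j\,|\,u\setminus\{i\}$. In a $p$-rigid block, the $\binom lp$ subsets of
size $p$ are therefore pairwise incompatible.

\emph{Upper bounds.} We use the construction of \cite{btk51}. Fix $j\in\pi$, and
partition the subsets of $\pi\setminus\{j\}$ into symmetric chains
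$c_q\subset\cdots\subset c_{l-1-q}$, where $|c_a|=a$. For each $q\le(l-1)/2$, the
number of chains starting at size $q$ is $\binom{l-1}{q}-\binom{l-1}{q-1}>0$.
Replace each chain with
\begin{equation}\label{eq:btk}
c_q\subset\cdots\subset c_{l-1-q}\subset c_{l-1-q}\cup\{j\}
\quad\mbox{and}\quad
c_q\cup\{j\}\subset\cdots\subset c_{l-2-q}\cup\{j\}\,,
\end{equation}
the second chain being present when $q\le(l-2)/2$. This partitions the subsets
of $\pi$ into symmetric chains. For $p\le l/2$, exactly $\binom lp$ of them
contain a set of size at most $p$, and there are $\binom l{\lfloor l/2\rfloor}$
in all. A chain completed with $\emptyset$ and $\pi$ is a compatible lattice,
which proves both upper bounds.

\emph{Strict inequalities.} Suppose that $j\ind t\,|\,c$, and put $q:=|c|$.
Consider a chain $c=c_q\subset\cdots\subset c_{q+|t|}=c\cup t$. By weak union,
the sets $c_a$ and $c_a\cup\{j\}$ for $q\le a\le q+|t|$, together with
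$\emptyset$ and $\pi$, form a compatible lattice $\cL$. In both cases below, we
relabel $\pi\setminus\{j\}$ in the partition so that one of its symmetric chains
begins with this chain.

If $\pi$ is not $p$-rigid, where $p\le l/2$, we take $q=p-1$ and $|t|=1$. The
sets of size at most $p$ in the two chains (\ref{eq:btk}) are $c$, $c\cup t$ and
$c\cup\{j\}$. They all belong to $\cL$, so $\binom lp-1$ lattices suffice. In
Point (ii), we have $q=\lfloor l/2\rfloor-1$ and $q+|t|=l-1-q$. Then $\cL$
contains both chains (\ref{eq:btk}), and $\binom l{\lfloor l/2\rfloor}-1$
lattices suffice.

\section{Proof of Theorem \ref{theo:graph}}\label{app:graph}
For Point (i), let $\mathbf Y$ be Gaussian with precision matrix
$\mathrm{Id}-\delta M_G$, where $M_G$ is the adjacency matrix and
$0<\delta<1/d$. The covariance of $\mathbf Y_{V\setminus c}$ given $\mathbf Y_c$
is $\sum_{k\ge0}\delta^kM_{G-c}^k$. Its entry $(i,j)$ is non-zero exactly when
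$i$ and $j$ are connected in $G-c$. Thus, $\mathbf Y$ is faithful to $G$, and it
satisfies (A1)-(A2). By Theorem \ref{theo:main}, $\rho(G)$ lattices that are
$G$-compatible cover all the subsets. They are compatible for any $\bX$ that is
Markov with respect to $G$, and Lemma \ref{lem:dm} applies. For a faithful
$\bX$, the lower bound is Theorem \ref{theo:main} (ii).

For Point (ii), we apply Theorem \ref{theo:blocks} (ii) to $\mathbf Y$. A
component that cannot be disconnected by deleting fewer than
$\lfloor d_k/2\rfloor$ vertices is $\lfloor d_k/2\rfloor$-rigid. Otherwise,
enlarge a disconnecting set to a set $c$ of size $\lfloor d_k/2\rfloor-1$,
keeping two separated vertices outside $c$. The remaining vertices split into
two non-empty parts separated by $c$. For odd $d_k$, at least three vertices
remain, so one part contains two of them. This gives the required relation
$j\ind t\,|\,c$.

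\emph{Lower bounds in Points (iii)-(iv).} Consider vertex-disjoint stars in $G$,
not necessarily induced. For a star with $l\ge1$ leaves, take the singleton of
its centre and all the sets of $\lceil l/2\rceil$ leaves. Their number is
$\beta_l:=1+\binom{l}{\lceil l/2\rceil}$. For $l=0$, take only the centre and put
$\beta_0:=1$. Form all the unions of one such set per star. Two distinct unions
$u,v$ differ on some star. There, $u\setminus v$ and $v\setminus u$ are joined
either by an edge, or through the centre, which then belongs to neither set.
Hence $\rho(G)$ is at least the product of the numbers $\beta_l$ over the stars.

A minimal set of edges covering the non-isolated vertices partitions them into
stars with $l\ge1$. We have $\beta_l\ge2^{(l+1)/2}$. This is immediate for
$l\le3$. For $l\ge4$, it follows from $\binom42\ge2^{5/2}$, as consecutive
central binomial coefficients have ratio at least $3/2$. Thus,
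$\rho(G)\ge2^{m/2}$.

Likewise, a smallest dominating set partitions $V$ into $\gamma$ stars, with
$s_1,\ldots,s_\gamma$ vertices. Since $\beta_{s-1}\ge2^s/(2s)$ and
$\prod_ks_k\le(d/\gamma)^\gamma$, we obtain
$\rho(G)\ge2^d(\gamma/(2d))^\gamma$.

\emph{Upper bounds in Points (iii)-(iv).} For $S\subseteq V$, let $\mathcal F_S$
consist of the sets $V\setminus S'$, where $S'$ is a union of components of the
induced graph $G[S]$. Let $u=V\setminus S'$ and $v=V\setminus S''$ be two
members. Deleting $u\cap v$ leaves $G[S'\cup S'']$, in which $u\setminus v$ and
$v\setminus u$ are disjoint unions of components. So $\mathcal F_S$ is
$G$-compatible.

Given $u$, put $S_0:=V\setminus u$. Add to $S_0$ a maximal independent set of the
vertices that are neither in $S_0$ nor adjacent to it. The resulting set $S$ is
dominating, and $u\in\mathcal F_S$. Therefore, $\rho(G)$ is at most the number of
dominating sets. This number is at most $(2^{\Delta+1}-1)^{d/(\Delta+1)}$
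(\cite{bhkk08}, Theorem 3.2), which completes Point (iii).

For Point (iv), we adapt the usual random construction of dominating sets
(\cite{alon}). Take a maximal collection of pairwise disjoint closed
neighbourhoods of size at most $D$. Let $k$ be their number and $B$ their union.
Then $|B|\le kD$, and $B$ meets every closed neighbourhood of size at most $D$.
Let $T$ contain each vertex independently with probability $q:=\gamma/(3d)$. It
misses a closed neighbourhood of size larger than $D$ with probability at most
$e^{-qD}=q$. Adding to $B\cup T$ the vertices that it does not dominate, and
taking expectations, gives $\gamma\le kD+2qd$. Thus, $k\ge\gamma/(3D)$. A
dominating set meets each of the $k$ disjoint neighbourhoods, so there are at
most $2^d(1-2^{-D})^k\le2^d\exp(-k2^{-D})$ such sets.

\section{Proof of Theorem \ref{theo:chain}}\label{app:chain}
Here, compatibility refers to the path. Two sets $u,v$ are incompatible exactly
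when some $i\in u\setminus v$ and $i'\in v\setminus u$ have no element of
$u\cap v$ between them. We put $\rho_0:=1$.

First, let $\rho_d^*$ be the largest total of non-negative weights on the subsets
of $V$ such that each compatible family has weight at most one. By linear
programming duality, $\rho_d^*$ is the fractional covering number. For a ground
set of $N$ elements, the covering number is at most $1+\ln N$ times the
fractional one (\cite{lovasz75}). Hence
\begin{equation}\label{eq:frac}
\rho_d^*\le\rho_d\le(1+d\ln2)\,\rho_d^*\,.
\end{equation}
Split a path into two subpaths with $a$ and $b$ vertices. The traces of a
compatible family on each subpath are compatible, so product weights give
$\rho_{a+b}^*\ge\rho_a^*\rho_b^*$. By Fekete's lemma, $(\rho_d^*)^{1/d}$
converges to its supremum $\lambda\in[1,2]$. With (\ref{eq:frac}), this gives
$\rho_d^{1/d}\to\lambda$ and the upper bound in (\ref{eq:chain}).

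Second, fix $L\ge1$ and let $d>L$. Assign to $u\subseteq V$ the class of
$u\cap\{1,\ldots,L\}$ in an optimal partition into compatible families. If $u$
has an element larger than $L$, record also the first such element $j$ and the
class of $u\cap\{j+1,\ldots,d\}$ in an optimal partition for that subpath. Two
sets with the same data are compatible. Indeed, a pair $i,i'$ as above would lie
entirely in $\{1,\ldots,L\}$ or entirely beyond $j$. Thus,
\begin{equation}\label{eq:rec}
\rho_d\le\rho_L\Big(1+\sum_{i=0}^{d-L-1}\rho_i\Big).
\end{equation}
Suppose that $\mu>1$ and $C\ge\mu-1$ satisfy $\rho_L\le(\mu-1)\mu^L$ and
$\rho_i\le C\mu^i$ for $i\le L$. By induction, (\ref{eq:rec}) gives
$$
\rho_d\le(\mu-1)\mu^L+C(\mu^d-\mu^L)\le C\mu^d\quad\mbox{for all }d>L\,.
$$
Choosing $\mu$ such that $(\mu-1)\mu^L=\rho_L$, and $C$ large, yields
$\lambda\le\mu$. Hence $(\lambda-1)\lambda^L\le\rho_L$, which is the lower bound
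in (\ref{eq:chain}).

Third, Table \ref{tab:six} gives $\rho_6\le9<0.58\times1.58^6$, so
$\lambda<1.58$. We also have $\rho_i\le\binom i{\lfloor i/2\rfloor}\le1.58^i$ for
$i\le4$, and $\rho_5\le\rho_6\le9<1.58^5$. The above induction with $L=6$,
$\mu=1.58$ and $C=1$ then gives $\rho_d\le1.58^d$ for all $d$.

Finally, let $d=2l$ and divide $V$ into the cells $\{2k-1,2k\}$. Let
$\mathcal C_l$ consist of the sets whose sequence of cell counts is a
concatenation of the words $1$ and $020$. We claim that these sets are pairwise
incompatible.

Suppose that $u\ne v$ in $\mathcal C_l$ are compatible. They agree on every cell
where both counts are $1$, so their count sequences differ. A count sequence is
determined by its full cells. Some cell is therefore full for exactly one of
$u,v$, and we call such a cell unshared. The other set cannot be empty there,
since an adjacent cell would then be full for it and empty for the first set. An
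unshared cell thus contains exactly one element of the symmetric difference.

Reflecting the path if necessary, we may assume that this element is the
right-hand one for some unshared cell. Let $k$ be the last such cell, and say
that it is full for $u$. Then $2k\in u\setminus v$, and cell $k+1$ is empty for
$u$. By compatibility, it is also empty for $v$. As $v$ has count $1$ in cell
$k$, a word $020$ of $v$ starts at cell $k+1$. Cell $k+2$ is thus full for $v$.
It is not full for $u$, because a word of $u$ starts there. Since
$2k\in u\setminus v$ and $2k+3\in v$, compatibility forces $2k+3\in u$. So cell
$k+2$ is unshared, with its right-hand element in the symmetric difference. This
contradicts the choice of $k$ and proves the claim.

The numbers $a_l:=|\mathcal C_l|$ satisfy $a_0=1$, $a_1=2$, $a_2=4$ and
$a_l=2a_{l-1}+a_{l-3}$. In particular, $\rho_6\ge a_3=9$. Since
$\rho_{2l}\ge a_l$, we have $\lambda^2\ge\tau$, where $\tau$ is the positive root
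of $\tau^2(\tau-2)=1$. For $x=1.485^2$, we have $x^2(x-2)<0.999$. Therefore,
$\lambda>1.485$.

\section{Proof of Theorem \ref{theo:gauss}}\label{app:gauss}
Passing to the normal scores, we may assume that $\bX$ is centred Gaussian. For
disjoint $s,t\subseteq V$, let $\omega(s,t)$ be the largest size of a set
$I\subseteq t$ such that $\bX_I$ has independent components given
$\bX_{s\cup J}$ for some $J\subseteq t\setminus I$. We first prove that
\begin{equation}\label{eq:width}
R\ge(4/3)^{|t|-\omega(s,t)}\,.
\end{equation}
By Theorem \ref{theo:main} (iii), $R$ compatible lattices cover all the subsets.
Take one of them, keep its members $u$ with $s\subseteq u\subseteq s\cup t$, and
add $s$ and $s\cup t$. The resulting family $\cL$ is compatible and closed under
union and intersection. For $i\in t$, let $\ell(i)$ be its least member
containing $i$. Define a preorder on $t$ by $j\preceq i$ when $j\in\ell(i)$. By
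Dilworth's theorem (\cite{dilworth50}), there is $k$ such that $t$ is partitioned
into $k$ chains and contains a set $I$ of $k$ pairwise incomparable elements.

Let $J$ be the set of the elements strictly below some element of $I$. It is
closed downwards and disjoint from $I$, and $s\cup J\in\cL$. For distinct
$i,i'\in I$, the members $J\cup\ell(i)$ and $J\cup\ell(i')$ intersect in
$s\cup J$. Hence $i\ind i'\,|\,s\cup J$. Pairwise and mutual independence agree
for Gaussian vectors, so $k\le\omega(s,t)$.

A member of $\cL$ meets each chain in an initial segment. If the chains have
sizes $l_1,\ldots,l_k$, the inequality $l+1\le2^l(3/4)^{l-1}$ for integers
$l\ge1$ gives
$$
|\cL|\le\prod_{a=1}^k(l_a+1)\le2^{|t|}(3/4)^{|t|-k}\,.
$$
As $2^{|t|}$ sets must be covered, (\ref{eq:width}) follows.

Now let $W$ be the set of the $m$ inputs in the statement. Choose disjoint
$I,c\subseteq W$ such that $|I|=\omega(\emptyset,W)$ and $\bX_I$ has independent
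components given $\bX_c$. Put $e:=W\setminus(I\cup c)$. Linear regression gives
$$
X_i=b_i^T\bX_c+\xi_i\quad(i\in I);\qquad
\bX_e=B\bX_c+\sum_{i\in I}a_i\xi_i+\eta\,,
$$
where $\bX_c$, the $\xi_i$ and $\eta$ are independent and non-degenerate. Let
$I_1:=\{i\in I:b_i\ne0\}$ and $I_2:=\{i\in I:a_i\ne0\}$. Each input in $W$ is
correlated with another one in $W$, so $I=I_1\cup I_2$.

Let $J\subseteq I_1$. For distinct $i,j\in I_1\setminus J$, the covariance of
$X_i,X_j$ given $\bX_J$ is $b_i^T\,\var[\bX_c\,|\,\bX_J]\,b_j$, and the matrix in
this expression is positive definite. At most $|c|$ non-zero vectors are pairwise
orthogonal for it. Thus, $\omega(\emptyset,I_1)\le|c|$.

Let $I',J\subseteq I_2$ be disjoint. By Bayes' formula, the precision matrix of
$\bX_{I'}$ given $\bX_{c\cup e\cup J}$ has off-diagonal entries
$a_i^T\Gamma^{-1}a_j$. Here, $\Gamma$ is the positive definite covariance of
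$\eta+\sum_{i\in I\setminus(I'\cup J)}a_i\xi_i$. In the same way,
$\omega(c\cup e,I_2)\le|e|$.

We apply (\ref{eq:width}) twice to $(\emptyset,W)$, once to $(\emptyset,I_1)$ and
once to $(c\cup e,I_2)$. Multiplying the four bounds gives
$$
R^4\ge(4/3)^{2(|c|+|e|)+(|I_1|-|c|)+(|I_2|-|e|)}\ge(4/3)^m\,.
$$

\section{Proof of Proposition \ref{prop:signs}}\label{app:signs}
For $\theta=1/2$, we use the classical triple of mutually unbiased bases of
$\R^4$ (see, e.g., \cite{lmo10}). Let $B_1:=\{\pm e_1,\ldots,\pm e_4\}$. Let
$B_2$ (resp. $B_3$) consist of the vectors $\frac12(\pm1,\pm1,\pm1,\pm1)$ with an
even (resp. odd) number of minus signs. Each $B_a$ is an orthonormal basis
together with its opposite, and vectors from different sets have inner product
$\pm1/2$. Take independent $Z_a$ uniform on $B_a$, and put
$$
X_1:=2Z_2^TZ_3;\qquad X_2:=2Z_3^TZ_1;\qquad X_3:=2Z_1^TZ_2\,.
$$
We have $\esp[Z_1]=0$ and $\esp[Z_1Z_1^T]=\mathrm{Id}/4$. Given $(Z_2,Z_3)$, the
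signs $X_2,X_3$ are thus centred, and $X_2X_3$ has mean $X_1/2$. Their
conditional distribution is $(1+X_1x_2x_3/2)/4$. As $X_1$ is a symmetric sign,
this is a representation, and it serves $\{1\}$. By symmetry, it also serves
$\{2\}$ and $\{3\}$.

Conversely, suppose that one representation serves $\{1\},\{2\},\{3\}$ through
the sets $A_1,A_2,A_3$. Then $X_i$ is a function of $\bZ_{A_i}$, and
\begin{equation}\label{eq:tri}
\esp[X_2X_3\,|\,\bZ_{A_1}]=\theta X_1\,.
\end{equation}
Hence $X_1$ is a function of $\bZ_{A_1\cap(A_2\cup A_3)}$. The same holds after
cyclic permutations of the indices. Put $Y_0:=\bZ_{A_1\cap A_2\cap A_3}$ and
$Y_1:=\bZ_{(A_2\cap A_3)\setminus A_1}$, and define $Y_2,Y_3$ cyclically. These
four elements are independent. For almost every fixed value of $Y_0$, we can
write
$$
X_1=k_1(Y_2,Y_3);\qquad X_2=k_2(Y_3,Y_1);\qquad X_3=k_3(Y_1,Y_2)\,.
$$
The integral operator $T_a$ with kernel $k_a$ has Hilbert--Schmidt norm one.
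Equation (\ref{eq:tri}) and its cyclic versions read
$T_2T_3=\theta T_1^*$, $T_3T_1=\theta T_2^*$ and $T_1T_2=\theta T_3^*$.
Consequently,
$$
T_1T_1^*T_1=\theta^{-1}(T_1T_2)(T_3T_1)=\theta\,T_3^*T_2^*=\theta^2T_1\,.
$$
All the non-zero singular values of $T_1$ equal $\theta$, and their squares sum
to one. So $\theta^{-2}$ is an integer. When it is not, we get
$2\le R(\cU)\le\Lambda(\cU)=2$.

\end{appendices}

\end{document}
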